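# Tensor Dictionary Image Alignment under Nonrigid Warps: Generic Identifiability and the Structure of Ambiguities

Claude

*Autonomous unpublished manuscript*

**Abstract**
Tensor dictionary models align images by seeking warps after which all images factor through the same two small spatial dictionaries. We ask whether this requirement determines the warps when they belong to no parametric family. Our images live on a continuous domain and are obtained by analytic interpolation of $n\times r$ dictionary matrices. For $r\ge3$, $n\ge 6r+25$ and almost all dictionaries and coefficients, we prove that three-channel images are identifiable under all smooth warps. Every exact decomposition of the same size has the true alignment outside the supports of the gross errors, up to a common reparametrization or exchange of the axes. The underlying local statement is false for two channels. We then describe ambiguous images with no genericity assumption and no bound on the ranks. Consider an analytic warp that sends no axis direction to an axis direction and is not affine after reparametrizing the axes. Modulo constants, the functions that are additively separable both before and after the warp form a space of dimension $\rho\le3$. We prove that the analytic images of finite rank both before and after the warp have transcendence degree at most $\max\{2-\rho,0\}$ over the quasi-abelian functions of these additive invariants.

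**Keywords** Image alignment · Tensor dictionary · Identifiability · Nonrigid warp · Web geometry

## 1 Introduction

Low rank alignment methods rest on the premise that a wrong warp destroys low rank structure. They fall into two groups, according to the structure they use.

**Structure across images:** RASL [10] stacks the warped images as the columns of a matrix and splits it into a low rank part and a sparse part. Ganesh et al. [7] proved exact recovery for a linearized problem whose Jacobians span a random or incoherent subspace. Yao et al. [15] proved generic uniqueness when the warps are permutations of the pixels. This approach needs linear dependence among the images.

**Structure within images:** TILT [19] rectifies a single image by minimizing its own rank over affine or projective warps. Tensor methods [12, 18] use both kinds of structure. Yu and Bai [17] express them through learned dictionaries:

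$$
\min_{\mathcal L,D_i,\mathcal E,\Gamma}\ R_1(\mathcal L)+\lambda_1R_2(\mathcal E),\quad\text{s.t.}\quad \mathcal Y\circ\Gamma=\mathcal L\times_1D_1\times_2D_2\times_3D_3+\mathcal E. \tag{1}
$$

Here $\mathcal Y$ holds the images, $\Gamma$ the warps and $\mathcal E$ the gross errors. They relate (1) to Tucker and tubal rank minimization and analyze an algorithm. They do not address whether a solution of (1) has the correct warps.

The available theory of spatial structure has two limitations. (1) Recovery results assume no warp or a very simple one. Shakeri et al. [13] identify Kronecker dictionaries from unwarped data, and Yi et al. [16] recover the rotation of a square template. (2) Images of low rank in two coordinate systems are understood only in special cases. Lie's theorem on double translation surfaces treats sums $f(x)+g(y)$ under arbitrary warps; see [11]. The work of Bonk, Bykovskii and Illarionov [2, 3, 9] on finite rank products $f(x+y)g(x-y)$ concerns one linear warp. We know of no earlier result that allows both arbitrary rank and nonparametric warps.

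Our contributions are the following.

(i) For a generic three-channel image built from analytically interpolated $n\times r$ dictionaries, $3\le r\le n$, every nonseparable smooth warp gives spatial rank at least of order $\sqrt{rn}$ (Theorem 1). This is a local statement, and it fails for two channels.

(ii) For generic data with $r\ge3$ and $n\ge6r+25$, the continuous version of the constraint in (1) determines the nonrigid alignment of color images outside the error supports (Theorem 2). The images need not be correlated. For a $q$-parameter family of warps, one channel suffices when $n\ge6r+25+q$.

(iii) For every transversal analytic warp that is not essentially affine, we determine the ambiguous analytic images of all ranks, up to algebraic operations and at most two further functions (Theorem 3). No further function is needed if the warp has two independent additive invariants.

(iv) A transversal analytic warp either admits no three algebraically independent ambiguous analytic images, or admits infinitely many of rank one (Corollary 1).

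The proof of (i) combines the tangent space method of Terracini [14] with a jet count modeled on Bol's bound in web geometry [11]. The proof of (iii) uses Lie derivatives of Kähler differentials, a technique of Ax [1]. Its conclusion, that excess dependence comes from a commutative algebraic group, is in the spirit of Lie's theorem and of the Elekes–Szabó theorem [5].

Section 2 collects definitions and known facts. Section 3 states the identifiability theorems, and Sect. 4 proves the structure theorem. Section 5 discusses an example and the limitations, and Sect. 6 concludes.

## 2 Preliminary Knowledge on Warps and Differentials

We write $[n]=\{1,\dots,n\}$ and $I=(0,1)$. A box is a product of two open intervals. "Almost all" refers to Lebesgue measure, and supports are closed.

### 2.1 Spatial Rank and Warps

**Definition 1** *(Spatial rank)* An image $Z=(Z_1,\dots,Z_m)$ with $m$ channels has spatial rank at most $s$ on a box if
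$$Z_j(u,v)=c(u)^TC_j'\,d(v),\qquad j\in[m],$$
for some $\mathbb R^s$-valued functions $c,d$ and matrices $C'_j\in\mathbb R^{s\times s}$.

If $Z$ is smooth, then $c$ and $d$ can be taken smooth: use bases of the spaces spanned by the sections $Z_j(\cdot,v)$ and $Z_j(u,\cdot)$.

**Definition 2** *(Warp)* A warp is a $C^\infty$ diffeomorphism $(x,y)=\sigma(u,v)$ from a box onto an open set. It is *separable* if it has the form $(g(u),h(v))$ or $(h(v),g(u))$. It is *transversal* if $dx,dy,du,dv$ are pairwise independent at every point.

Separable warps preserve spatial rank, so no criterion based on that rank can detect them.

### 2.2 Additive Invariants

In the rest of this section and in Sect. 4, the warp is real analytic and transversal. We extend $x,y,u,v$ holomorphically to a small ball $U\subset\mathbb C^2$ on which their differentials remain pairwise independent. Let $\mathbb M$ be the field of meromorphic functions on $U$. For $\ell\in\{x,y,u,v\}$, choose a nowhere vanishing holomorphic vector field $\xi_\ell$ with $\xi_\ell\ell=0$. Its kernel $\mathbb M_\ell\subset\mathbb M$ is the field of functions that locally depend on $\ell$ alone.

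**Definition 3** *(Additive invariant)* An additive invariant is a holomorphic function $A$ such that $A=A_x+A_y=A_u+A_v$ with holomorphic $A_\ell\in\mathbb M_\ell$.

Additive invariants correspond to the abelian relations of web geometry. We use two classical facts [8, 11].

**(W1)** Every additive invariant on a smaller ball extends to $U$. Modulo constants, the additive invariants form a space of dimension $\rho\le3$.

**(W2)** Fix three of the four coordinates. Modulo constants, the identities $f_1+f_2+f_3=\text{const}$ among functions of these respective coordinates form a space of dimension at most one. In a nontrivial identity, all three functions are nonconstant.

We fix a basis $\boldsymbol A=(A_1,\dots,A_\rho)$ of the space in (W1).

**Definition 4** *(Essentially affine warp)* A warp is essentially affine if, on some ball in $U$, there are nonconstant holomorphic functions $\tilde x(x),\tilde y(y),\tilde u(u),\tilde v(v)$ such that $\tilde u$ and $\tilde v$ are affine functions of $\tilde x$ and $\tilde y$.

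**Definition 5** *(Quasi-abelian functions)* The field $\mathbb T\subset\mathbb M$ consists of all functions $R(\psi(\boldsymbol A))$. Here $\psi:\mathbb C^\rho\to G$ is a holomorphic homomorphism into a connected commutative complex algebraic group, and $R$ is a rational function on $G$ that is regular at some point of $\psi(\boldsymbol A(U))$.

For example, $\mathbb T$ contains every additive invariant $A$, the function $e^{A}$ and, for nonconstant $A$, every elliptic function of $A$. If $\rho=0$, then $\mathbb T=\mathbb C$.

### 2.3 Kähler Differentials

Let $\Omega$ be the $\mathbb M$-vector space of Kähler differentials of $\mathbb M$ over $\mathbb C$, with universal derivation $\mathsf d$. The element $\mathsf df$ differs from the ordinary differential $df$: it detects algebraic dependence rather than functional dependence. We use the following facts.

**(K1)** The elements $\mathsf df_i$ are linearly independent if and only if the $f_i$ are algebraically independent over $\mathbb C$. For a subfield $K\supset\mathbb C$, the element $\mathsf df$ lies in the span of $\mathsf dK$ if and only if $f$ is algebraic over $K$ [4, Ch. 16].

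**(K2)** The map $\mathsf d$ extends to an exterior derivative on $\bigwedge\Omega$. A meromorphic vector field $\xi$ is a derivation of $\mathbb M$. It defines a contraction $i_\xi$ and a Lie derivative $L_\xi=\mathsf d\,i_\xi+i_\xi\mathsf d$, which obey the usual Cartan identities.

**(K3)** Every closed rational 1-form on an irreducible complex variety is the pullback of an invariant 1-form under a rational map to a connected commutative algebraic group. This is the generalized Albanese construction [6].

## 3 Identifiability of the Tensor Dictionary Model

### 3.1 Continuous Tensor Dictionary Model

To apply a warp, one must interpolate the pixels. Fix a real analytic map $\phi:I\to\mathbb R^n$ such that $\phi(t_1),\dots,\phi(t_n)$ are independent for all distinct $t_1,\dots,t_n$. Polynomial, cosine and Gaussian kernel interpolation have this property. Given $D_1,D_2\in\mathbb R^{n\times r}$ and $C_1,\dots,C_m\in\mathbb R^{r\times r}$, set

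$$
a(x)=D_1^T\phi(x),\qquad b(y)=D_2^T\phi(y),\qquad X(x,y)=\big(a(x)^TC_j\,b(y)\big)_{j\in[m]}. \tag{2}
$$

We consider two settings.

**Nonrigid setting:** $m=3$, every warp into $I^2$ is admissible, and we put $q=0$.

**Parametric setting:** $m=1$, and the admissible warps into $I^2$ are restrictions of members of a fixed smooth $q$-parameter family. Euclidean, affine and projective maps have $q=3,6,8$.

The next two theorems are proved in Appendices A and B.

**Theorem 1** *In either setting, let $3\le r\le n$ and let $s\ge1$ satisfy*

$$
(r-2)(n-2s)>4s^2+q. \tag{3}
$$

*Then for almost all $(D_1,D_2,C_1,\dots,C_m)$, every admissible warp $\sigma$ for which $X\circ\sigma$ has spatial rank at most $s$ is separable.*

The box of $\sigma$ may be arbitrarily small. The warp and the competing dictionaries may depend on $X$, and those dictionaries need not come from $\phi$.

Now consider $n_3$ images. Let $\mathcal L\in\mathbb R^{r\times r\times r_3}$ and $D_3\in\mathbb R^{mn_3\times r_3}$, where $r_3\ge m$ and the rows of $D_3$ are indexed by pairs (image, channel). The image $X_k$ is given by (2) with the matrices
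$$C_{k,j}=\sum_l D_3((k,j),l)\,\mathcal L(:,:,l).$$
The observations satisfy

$$
Y_k\circ\tau_k=X_k+E_k\quad\text{on } I^2,\qquad k\in[n_3], \tag{4}
$$

where $\tau_k$ is a diffeomorphism of $I^2$ onto the domain of $Y_k$. A *competing decomposition* on a box $B$ is an identity

$$
Y_k\circ\tau_k'=X_k'+E_k',\qquad X'_k(u,v)=\big(c(u)^TC'_{k,j}\,d(v)\big)_{j\in[m]}. \tag{5}
$$

Here $c,d$ are arbitrary $\mathbb R^r$-valued functions shared by all images, and the residual warps $\sigma_k=\tau_k^{-1}\circ\tau'_k$ are admissible. Let
$$G_k=B\setminus\big(\operatorname{supp}E_k'\cup\sigma_k^{-1}(\operatorname{supp}E_k)\big)$$
be the open set on which neither decomposition has an error.

**Theorem 2** *In either setting, let $r\ge3$ and $n\ge6r+25+q$. For almost all $(\mathcal L,D_1,D_2,D_3)$, the following hold for all observations* (4) *and all competing decompositions* (5).

*(i) Each $\sigma_k$ is separable on every box in $G_k$.*

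*(ii) $\sigma_k=\sigma_l$ on $G_k\cap G_l$ for all $k,l$.*

*(iii) If each $G_k$ is connected and projects onto both sides of $B$, then there is one separable warp $\sigma$ on $B$ such that, for every $k$, we have $\sigma_k=\sigma$ on $G_k$ and $X'_k=X_k\circ\sigma$ on all of $B$.*

**Remark 1** The errors may have any magnitude and may depend on the images. A nonrigid warp can be changed freely inside an occlusion, so the restriction to $G_k$ is needed. Part (iii) nevertheless recovers the occluded content.

**Remark 2** Theorem 2 allows $r_3=mn_3$. For $n_3\le r^2$, generic images are then linearly independent, and the rank used by RASL takes its largest possible value at the true alignment. The spatial dictionaries thus identify alignments that rank across images cannot.

### 3.2 The Number of Channels

**Proposition 1** *Let $X$ be a smooth image with $m\le2$ channels whose Jacobian has rank $m$ at a point. Then there is a nonseparable warp $\sigma$ onto a neighborhood of that point such that $X\circ\sigma$ has spatial rank at most two.*

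**Proof** Complete the channels to a local coordinate system $H$. Take $\sigma=H^{-1}\circ S$, where the invertible affine map $S$ is chosen so that the Jacobian of $\sigma$ has no zero entry at the point. Each channel of $X\circ\sigma$ is affine, so we may use $c=(1,u)^T$ and $d=(1,v)^T$. □

Hence three is the least number of channels for which the nonrigid case of Theorem 1 holds.

## 4 Structure of Ambiguous Images

We now drop genericity and all bounds on the ranks. In the setting of Sect. 2.2, call a holomorphic function $F$ *ambiguous* if

$$
F=\sum_i a_i(x)b_i(y)=\sum_j c_j(u)d_j(v),
$$

with both sums finite. Ambiguous images belong to the field

$$
\mathbb A=\{F\in\mathbb M:\ F\text{ is algebraic over }\mathbb M_x\mathbb M_y\text{ and over }\mathbb M_u\mathbb M_v\},
$$

where juxtaposition denotes the generated field. Our aim is to compare $\mathbb A$ with $\mathbb T$.

We shall replace $U$ by a smaller ball finitely many times. Restriction is a field embedding, so by (K1) it preserves linear independence in $\Omega$. By (W1), it does not change $\rho$ or $\mathbb T$.

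### 4.1 Flat Relations

Let $N\subset\Omega$ be the kernel of the linear map $\mathsf df\mapsto df$. Equivalently, $\omega\in N$ if $i_\xi\omega=0$ for every meromorphic vector field $\xi$. The Cartan identities show that $L_\xi$ preserves $N$. On $N$, the operator $L_\xi=i_\xi\mathsf d$ is $\mathbb M$-linear in $\xi$, and so defines a flat connection. We call a subspace *stable* if all $L_\xi$ preserve it, and an element *flat* if all $L_\xi$ annihilate it.

Let $\Omega_\ell$ be the $\mathbb M$-span of $\mathsf d\mathbb M_\ell$, and put $N_\ell=N\cap\Omega_\ell$.

**Lemma 1** *Let $\ell,\ell'$ be distinct members of $\{x,y,u,v\}$.*

*(i) $\Omega_\ell\cap\Omega_{\ell'}=0$ and $N\cap(\Omega_\ell+\Omega_{\ell'})=N_\ell\oplus N_{\ell'}$.*

*(ii) $N_\ell$ is stable. Each of its elements is annihilated by a monic polynomial in $L_{\xi_\ell}$ with coefficients in $\mathbb M$.*

*(iii) Every flat element of $N_\ell$ lies in the $\mathbb M_\ell$-span of $\mathsf d\mathbb M_\ell$.*

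**Proof** (i) Since $(\ell,\ell')$ is a local coordinate system, $\mathbb M_\ell$ and $\mathbb M_{\ell'}$ are linearly disjoint over $\mathbb C$. Now (K1) gives the first claim. If $\omega_\ell+\omega_{\ell'}\in N$, contraction with $\xi_{\ell'}$ gives $i_{\xi_{\ell'}}\omega_\ell=0$. Also $i_{\xi_\ell}\omega_\ell=0$. Hence $\omega_\ell\in N$, and so $\omega_{\ell'}\in N$.

(ii) For $f\in\mathbb M_\ell$, put $f'=df/d\ell$ and $\theta(f)=\mathsf df-f'\mathsf d\ell$. Then

$$
L_\xi\theta(f)=-i_\xi(\mathsf df'\wedge\mathsf d\ell)=\xi(\ell)\,\theta(f'). \tag{6}
$$

If $\{\ell\}\cup\{f_i\}$ is a transcendence basis of $\mathbb M_\ell$, the $\theta(f_i)$ form a basis of $N_\ell$. So $N_\ell$ is stable by (6). Moreover, for a finite sum,

$$
L_{\xi_\ell}\sum_i g_i\theta(f_i)=\sum_i\xi_\ell(g_i)\theta(f_i). \tag{7}
$$

All iterates lie in one finite-dimensional space, so they satisfy a monic linear dependence.

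(iii) If the left side of (7) vanishes, every $g_i$ lies in $\mathbb M_\ell$. □

A *relation* is a tuple $\boldsymbol\omega=(\omega_x,\omega_y,\omega_u,\omega_v)$ with $\omega_\ell\in N_\ell$ and $\sum_\ell\omega_\ell=0$. The connection acts on relations componentwise. A relation is *closed* if $\mathsf d\omega_\ell=0$ for all $\ell$.

**Lemma 2** *The iterated Lie derivatives of a relation span a finite-dimensional space. After shrinking $U$, every given relation is an $\mathbb M$-linear combination of flat relations.*

**Proof** By Lemma 1(ii), a monic polynomial $P_x$ in $L_{\xi_x}$ annihilates $\omega_x$. Likewise, a monic polynomial $P_y$ in $L_{\xi_y}$ annihilates $P_x\omega_y$. The relation $P_yP_x\boldsymbol\omega$ has at most two nonzero components, so it vanishes by Lemma 1(i). In the same way we find $P_u,P_v$ with $P_vP_u\boldsymbol\omega=0$.

The principal symbols of these two operators have the forms $\xi_x^{k_1}\xi_y^{k_2}$ and $\xi_u^{k_3}\xi_v^{k_4}$. By transversality they are coprime binary forms over $\mathbb M$. The ideal they generate therefore contains all forms of degree $k=k_1+\dots+k_4$. It follows that every derivative of $\boldsymbol\omega$ of order $k$ is a combination of derivatives of lower order. The latter span a finite-dimensional stable space.

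Choose a basis of this space, and shrink $U$ so that the connection matrices are holomorphic. The Frobenius theorem then gives a flat basis. □

**Lemma 3** *Suppose that $\gamma_\ell\in\bigwedge^2\Omega_\ell$ and $\sum_\ell\gamma_\ell=0$. If one $\gamma_\ell$ is zero, then all are zero. In particular, a flat relation with a zero component is closed.*

**Proof** Say $\gamma_v=0$. By Lemma 1(i), any linear functional $\lambda$ on $\Omega_x$ extends to a functional on $\Omega$ that vanishes on $\Omega_u$. Contraction gives $i_\lambda\gamma_x+i_\lambda\gamma_y=0$, so $i_\lambda\gamma_x\in\Omega_x\cap\Omega_y=0$. Since $\lambda$ is arbitrary, $\gamma_x=0$. The same argument applies to $\gamma_y$ and $\gamma_u$.

For a flat relation, Lemma 1(iii) gives $\mathsf d\omega_\ell\in\bigwedge^2\Omega_\ell$. Take $\gamma_\ell=\mathsf d\omega_\ell$. □

### 4.2 Integration of Flat Relations

Let $\eta$ be an invariant 1-form on a connected commutative algebraic group $G$. A point $\alpha\in G(\mathbb M)$ defines a pullback $\alpha^*\eta\in\Omega$, and invariance gives
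$$(\alpha+\alpha')^*\eta=\alpha^*\eta+\alpha'^*\eta.$$
After shrinking $U$, the point $\alpha$ is a holomorphic map $U\to G$ with a holomorphic logarithm $U\to\operatorname{Lie}G$.

**Lemma 4** *Let $\beta_1,\dots,\beta_k$ be closed forms, with $\beta_i$ in the $\mathbb M_{\ell_i}$-span of $\mathsf d\mathbb M_{\ell_i}$. There are $G$, $\eta$ and $\alpha_i\in G(\mathbb M_{\ell_i})$ such that $\beta_i=\alpha_i^*\eta$ and, for all integers $\varepsilon_i$,*
$$\sum_i\varepsilon_i\beta_i=0\quad\Longrightarrow\quad\sum_i\varepsilon_i\alpha_i\text{ is constant}.$$

**Proof** Each $\beta_i$ is a closed differential of a finitely generated subfield of $\mathbb M_{\ell_i}$. Apply (K3) to each one, take the product of the resulting groups, and let $\eta$ be the sum of the resulting forms. Then divide by the largest connected algebraic subgroup on which $\eta$ vanishes. We obtain $\beta_i=\alpha_i^*\eta$, where $\eta$ vanishes on no nontrivial connected algebraic subgroup of $G$.

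It remains to show that $\alpha^*\eta=0$ forces $\alpha$ to be constant. Let $Z\subset G$ be the Zariski closure of $\alpha$ over $\mathbb C$. By (K1), $\eta$ vanishes on the smooth part of $Z$. The subgroup $G_0$ generated by $Z-Z$ is connected and algebraic. For large $p$, it is the image of $Z^{2p}$ under the alternating sum map. The pullback of $\eta$ under this map is zero, so $\eta$ vanishes on $G_0$. Hence $G_0=0$, and $Z$ is a point. □

**Lemma 5** *If some flat relation is not closed, then the warp is essentially affine.*

**Proof** Let $\boldsymbol\omega$ be such a relation. By Lemma 3, all four forms $\mathsf d\omega_\ell$ are nonzero. For any functional $\lambda$ on $\Omega$ and any vector field $\xi$,
$$i_\xi i_\lambda\mathsf d\omega_\ell=-i_\lambda L_\xi\omega_\ell=0.$$
Thus $i_\lambda\mathsf d\omega_\ell\in N_\ell$, and these four contractions form a relation.

Choose a functional $\lambda$ on $\Omega_x$ with $\beta=i_\lambda\mathsf d\omega_x\ne0$. Extend it to $\Omega$ once so that it vanishes on $\Omega_v$, and once so that it vanishes on $\Omega_u$. The two resulting relations show that

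$$
\beta\in N_x\cap(N_y\oplus N_u)\cap(N_y\oplus N_v).
$$

This intersection is stable. By Lemma 2, the derivatives of $\beta$ span a finite-dimensional subspace of it. After shrinking $U$, we may therefore replace $\beta$ by a nonzero flat element. Write
$$\beta=\beta_y+\beta_u=\beta_y'+\beta_v.$$
All four components are flat, since the sums are direct and their summands are stable. By Lemma 3, all five forms are closed.

Apply Lemma 4 to these five forms. The point of $G(\mathbb M_x)$ that represents $\beta$ is nonconstant. Take logarithms, and apply a linear functional on $\operatorname{Lie}G$ that is nonconstant on the logarithm of this point. This gives

$$
\tilde x(x)=y_1(y)+\tilde u(u)=y_2(y)+\tilde v(v), \tag{8}
$$

with $\tilde x$ nonconstant. Since $\mathsf d\omega_y\neq0$, we may exchange the roles of $x$ and $y$ to get

$$
\tilde y(y)=x_1(x)+u_1(u)=x_2(x)+v_1(v), \tag{9}
$$

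with $\tilde y$ nonconstant. Compare (8) with (9), using (W2) for the triples $(x,y,u)$ and $(x,y,v)$. Both $y_1$ and $y_2$ are affine functions of $\tilde y$. Hence $\tilde u$ and $\tilde v$ are affine functions of $\tilde x$ and $\tilde y$. They are nonconstant by (W2). □

### 4.3 Structure Theorem

**Theorem 3** *Let the warp be real analytic, transversal and not essentially affine. Then $\mathbb T\subset\mathbb A$ and*

$$
\operatorname{trdeg}(\mathbb A/\mathbb T)\le\max\{2-\rho,\,0\}.
$$

*In particular, if $\rho\ge2$, then $\mathbb A$ is exactly the algebraic closure of $\mathbb T$ in $\mathbb M$.*

**Proof** There are four steps.

**Step 1: The inclusion.** Write $\boldsymbol A=\boldsymbol A_x+\boldsymbol A_y$. Then $\psi(\boldsymbol A)=\psi(\boldsymbol A_x)+\psi(\boldsymbol A_y)$ is a point of $G(\mathbb M_x\mathbb M_y)$, because the group law is algebraic. Hence $\mathbb T\subset\mathbb M_x\mathbb M_y$. Likewise $\mathbb T\subset\mathbb M_u\mathbb M_v$.

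**Step 2: The rank of $d\boldsymbol A$.** We claim that its generic rank is $\min\{\rho,2\}$. This is clear for $\rho\le1$. Suppose that $\rho\ge2$ and $dA_1\wedge dA_2=0$. Then $A_2=h(A_1)$ on some ball. The nonconstant function $A_1$ cannot depend on a single coordinate in both coordinate systems. Say $\partial_xA_1\,\partial_yA_1\not\equiv0$. From
$$0=\partial_x\partial_yA_2=h''(A_1)\,\partial_xA_1\,\partial_yA_1$$
we see that $h$ is affine. This contradicts the independence of $A_1,A_2$ modulo constants.

**Step 3: Flat relations come from $\mathbb T$.** Let $\boldsymbol\omega$ be a flat relation. It is closed by Lemma 5. By Lemma 4, $\omega_\ell=\alpha_\ell^*\eta$ with $\sum_\ell\alpha_\ell$ constant. Every coordinate of $\log\alpha_x+\log\alpha_y$ is therefore an additive invariant. Consequently,
$$\alpha_x+\alpha_y=g_0+\psi(\boldsymbol A)$$
for some $g_0\in G$ and some holomorphic homomorphism $\psi:\mathbb C^\rho\to G$. It follows that $\omega_x+\omega_y=(\alpha_x+\alpha_y)^*\eta$ lies in the span of $\mathsf d\mathbb T$.

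**Step 4: Conclusion.** Let $F_1,\dots,F_k\in\mathbb A$ with $k>\max\{2-\rho,0\}$. Ordinary meromorphic 1-forms make up a two-dimensional space over $\mathbb M$. By Step 2, there are $g_i,h_j\in\mathbb M$, with the $g_i$ not all zero, such that

$$
\omega=\sum_ig_i\,\mathsf dF_i+\sum_jh_j\,\mathsf dA_j\in N.
$$

By (K1), $\omega$ lies in both $\Omega_x+\Omega_y$ and $\Omega_u+\Omega_v$. By Lemma 1(i), $\omega=\omega_x+\omega_y$ for some relation $\boldsymbol\omega$. Lemma 2 and Step 3 show that $\omega$ lies in the span of $\mathsf d\mathbb T$.

Since $A_j\in\mathbb T$, the elements $\mathsf dF_i$ are linearly dependent modulo that span. By (K1), the $F_i$ are algebraically dependent over $\mathbb T$. □

**Corollary 1** *For any real analytic transversal warp, exactly one of the following holds.*

*(i) $\rho=0$, and any three ambiguous images, of any ranks, satisfy a nonzero polynomial equation with constant coefficients.*

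*(ii) $\rho\ge1$, and there are infinitely many algebraically independent images of rank one in both coordinate systems.*

**Proof** For an essentially affine warp, $\tilde u$ is a nonconstant additive invariant. So if $\rho=0$, Theorem 3 applies with $\mathbb T=\mathbb C$. If $\rho\ge1$, take the images $e^{\mu A_1}$, where $\mu$ runs through an infinite set that is linearly independent over $\mathbb Q$. □

**Remark 3** Let an analytic three-channel image have finite spatial rank, and suppose that its colors lie on no algebraic surface. By Corollary 1, a transversal analytic warp can keep its rank finite only if the warp locally satisfies a nontrivial identity $f(x)+g(y)=h(u)+k(v)$.

**Remark 4** If the warp is algebraic, then $x,y\in\mathbb A$. If also $\rho=0$, every ambiguous one-channel image is an algebraic function of $x$ and $y$.

## 5 Discussions

### 5.1 Perspective Warps

**Example 1** Under a homography, the level curves of $x,y,u,v$ form four pencils of lines. If no three of their centers are collinear, a projective change of coordinates and reparametrizations of the axes give
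$$u=\frac xy,\qquad v=\frac{1-x}{1-y}.$$
There are three independent additive invariants:

$$
\log\frac xy=\log u,\qquad \log\frac{1-x}{1-y}=\log v,\qquad \log\frac{1-y}{y}=\log\frac{1-u}{v-1}.
$$

The warp is not essentially affine. Otherwise (W2) would make $\tilde x$ an affine function of both $\log x$ and $\log(1-x)$. By Theorem 3, every ambiguous image, whatever its two ranks, is algebraic over the quasi-abelian functions of these three logarithms.

### 5.2 Limitations

Theorems 1 and 2 concern exact decompositions on a continuous domain. They give neither an algorithm nor an error bound under dense noise. They assume a generic coefficient tensor, so they do not cover a core constrained to have deficient tubal rank.

Some bound on $s$ is necessary in Theorem 1. With polynomial interpolation, any affine warp gives spatial rank at most $2n-1$. Condition (3) reaches $s$ of order $\sqrt{rn}$, which matches this order only when $r$ is proportional to $n$.

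Theorem 3 makes no claim for essentially affine warps, where the theta function identities of [2, 3, 9] occur. It also does not decide which members of $\mathbb A$ have finite rank.

## 6 Conclusions and Future Work

For generic data with $r\ge3$ and $n\ge6r+25$, the continuous tensor dictionary model determines the alignment of color images under all smooth warps, outside the error supports and up to a common change of axes. For transversal analytic warps that are not essentially affine, ambiguous images of every rank are algebraic over the quasi-abelian functions of the additive invariants together with at most two further functions. It remains open whether (3) can be extended to $s$ proportional to $n$ for all $r$, and whether the warps can be recovered stably and efficiently from noisy pixels.

## A Appendix: Proof of Theorem 1

**Lemma 6** *Let $\Psi(p,w)$ be a smooth map from an open subset of $\mathbb R^P\times\mathbb R^Q$ to a Euclidean space. Consider the zeros of $\Psi$ at which $\ker d\Psi$ does not project onto $\mathbb R^P$. Their $p$-coordinates form a null set.*

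**Proof** For each set $J$ of components of $\Psi$, the points where these components vanish and have independent differentials form a manifold $M_J$. At a zero as in the statement, choose $J$ so that these differentials form a basis of the row space of $d\Psi$. The tangent space of $M_J$ is then $\ker d\Psi$. So the point is critical for the projection $M_J\to\mathbb R^P$. Apply Sard's theorem to the finitely many $M_J$. □

Let $\mathcal O$ be the ring of real formal power series in two variables, with maximal ideal $\mathfrak m$. Let $(\ell,z)$ be a coordinate system in $\mathfrak m$. A *regular $\ell$-module of rank $k$* is the $\mathbb R[[\ell]]$-span of elements $e_0,\dots,e_{k-1}$ with $e_j\equiv z^j\pmod{z^k\mathcal O}$.

**Lemma 7** *Let $g_1,\dots,g_s$ be smooth functions on an open set with coordinates $(\ell,z)$. At every point of some nonempty open subset, their Taylor series span a regular $\ell$-module of rank at most $s$. At any point where their Wronskian in $z$ is nonzero, they are a basis of a regular $\ell$-module of rank $s$.*

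**Proof** Center the coordinates at the point. For the second claim, the coefficients of $1,z,\dots,z^{s-1}$ in the $g_i$ form an invertible matrix over $\mathbb R[[\ell]]$. Multiplying by its inverse gives the $e_j$.

For the first claim, choose a largest subfamily whose Wronskian is not identically zero, and a coordinate box on which this Wronskian has no zero. On that box, each remaining $g_i$ solves the same linear differential equation in $z$ as the subfamily. It is therefore a combination of the subfamily with coefficients that are smooth functions of $\ell$. Now apply the second claim. □

**Lemma 8** *Let $\ell_1,\ell_2,\ell_3\in\mathfrak m$ have pairwise independent linear parts. For any $N$, let $S_i\subset\mathcal O/\mathfrak m^N$ be the image of a regular $\ell_i$-module of rank $k_i$. Then*
$$\dim\big(S_1\cap(S_2+S_3)\big)\le k_1k_2+k_1k_3+k_2k_3.$$

**Proof** We bound the dimension of the space of triples in $S_1\times S_2\times S_3$ with sum zero. Filter this space by the lowest degree $t$ that occurs in a triple.

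In a sum $\sum_jf_j(\ell_i)e_j$, the initial forms of different terms cannot cancel. So the degree $t$ part of the $i$th component lies in
$$V_{i,t}=\operatorname{span}\{\bar z_i^{\,j}\bar\ell_i^{\,t-j}:0\le j<\kappa_i\},\qquad \kappa_i=\min\{k_i,t+1\},$$
where bars denote linear parts.

Pair forms of degree $t$ with homogeneous constant coefficient differential operators of order $t$. The annihilator of $V_{i,t}$ consists of the multiples of $\partial_i^{\kappa_i}$, where $\partial_i$ is a nonzero directional derivative with $\partial_i\bar\ell_i=0$. The three $\partial_i$ are pairwise coprime. Hence $\sum_iV_{i,t}$ has dimension $\min\{K,t+1\}$, where $K=k_1+k_2+k_3$.

Degree $t$ therefore contributes at most $\sum_i\min\{k_i,t+1\}-\min\{K,t+1\}$. The sum of these numbers over $t\ge0$ is
$$\binom K2-\sum_i\binom{k_i}2=k_1k_2+k_1k_3+k_2k_3.\qquad\square$$

**Proof of Theorem 1** Write $p=(D_1,D_2,C_1,\dots,C_m)$. Put $\nu=\partial_xX\times\partial_yX$ in the nonrigid setting and $\nu=1$ in the parametric setting. Define
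$$g=\sum_j\nu_jC_jb(y)\in\mathbb R^r.$$

**Step 1: A generic condition.** We show that, for almost all $p$, the Wronskian $W$ of $g_1,\dots,g_{r-2}$ in $y$ is nonzero on a dense open subset of $I^2$. It is analytic in $(x,y)$ and polynomial in $p$, so one nonzero value suffices.

The components of $\phi$ are analytic and independent, so their Wronskian has isolated zeros. Choose $x_0,y_0$ away from these zeros. We may then prescribe the derivatives of $a$ at $x_0$ and of $b$ at $y_0$ up to order $n-1$. Take $a(x_0)$ and $a'(x_0)$ to be the $r$th and $(r-1)$th unit vectors, and take $b_i=(y-y_0)^{i-1}+O((y-y_0)^r)$. In the nonrigid setting, choose the $C_j$ so that
$$X=\Big(a_{r-1}b_1,\ a_rb_2,\ \sum_{i\le r-2}a_ib_i\Big).$$
On the line $x=x_0$ we have $\nu=(0,0,b_1b_2')$ and $g_i=b_1b_2'b_i$ for $i\le r-2$. Hence $W(x_0,y_0)\ne0$. In the parametric setting, take $C_1$ to be the identity matrix.

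We discard the null set where this condition, or its analogue with $x$ and $y$ exchanged, fails.

**Step 2: Choice of a base point.** Suppose that $X\circ\sigma=(c^TC_j'd)_j$, with smooth $\mathbb R^s$-valued $c,d$ and a nonseparable admissible $\sigma$. At some point, a row of the Jacobian of $\sigma$ has two nonzero entries. Otherwise the Jacobian would be everywhere diagonal or everywhere antidiagonal, and $\sigma$ would be separable. By symmetry, assume that $dx,du,dv$ are pairwise independent on an open set.

Regard all functions as functions of $(u,v)$ through $\sigma$. By Step 1 and Lemma 7, there is a smaller open set at each point of which the following hold:

- the Wronskian of $\phi$ at $x$ is nonzero;
- $g_1,\dots,g_{r-2}$ are a basis of a regular $x$-module;
- the entries of $\sum_j\nu_jC_j'd$ span a regular $u$-module of rank at most $s$;
- the entries of $\sum_j\nu_jC_j'^Tc$ span a regular $v$-module of rank at most $s$.

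Choose a point $z_0$ of this set with rational coordinates $(u,v)$. Put $N=n+r$, and let $S_x,S_u,S_v$ be the images of the three modules in $\mathcal O/\mathfrak m^N$ at $z_0$.

**Step 3: A finite system of equations.** Let $w$ list the matrices $C_j'$ and the Taylor coefficients of $c,d$ at $z_0$ below degree $N$. In the nonrigid setting, $w$ also lists the Taylor coefficients of $\sigma$ below degree $N$. In the parametric setting, it instead lists the $q$ parameters of $\sigma$, in one of countably many charts.

Let $\Psi(p,w)$ be the Taylor polynomial at $z_0$, below degree $N$, of $X\circ\sigma-(c^TC_j'd)_j$. This is a smooth map, and our data give a zero of it. Only countably many such maps arise. By Lemma 6, it suffices to show that $\ker d\Psi$ at this zero does not project onto the $p$-space.

**Step 4: The dimension count.** Suppose that it does. Vary only the first $r-2$ columns of $D_1$, and denote variations by dots. For each such $\dot a$ there is a $\dot w$ with

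$$
\big(\dot a^TC_jb\big)_j+\dot x\,\partial_xX+\dot y\,\partial_yX\equiv\big(\dot c^TC_j'd+c^TC_j'\dot d+c^T\dot C_j'd\big)_j\pmod{\mathfrak m^N}.
$$

Take the inner product with $\nu$. In the nonrigid setting, this removes the variation of the warp. In the parametric setting, that variation lies in a fixed space of dimension at most $q$. The terms with $\dot C_j'$ lie in a fixed space of dimension at most $3s^2$. Thus the space
$$V=\Big\{\sum_{i\le r-2}g_i\dot a_i \bmod \mathfrak m^N\Big\}\subset S_x$$
is contained in $S_u+S_v+Z$ for a space $Z$ with $\dim Z\le3s^2+q$. By Lemma 8,

$$
\dim V\le2(r-2)s+4s^2+q. \tag{10}
$$

On the other hand, a nonzero $\dot a$ vanishes to order less than $n$ at the base point, since the Wronskian of $\phi$ is nonzero there. The same holds for the coefficient vector of $\sum_ig_i\dot a_i$ in the basis $e_j$. So this sum has order less than $n+r-2<N$. Hence $\dim V=(r-2)n$, and (10) contradicts (3). □

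## B Appendix: Proof of Theorem 2

**Lemma 9** *Let $r\ge3$ and $n\ge2r+14$. For almost all $(D_1,D_2)$, the following holds. Suppose that $f,\hat f\in\{a,b\}$, that $g$ is a homeomorphism between open subintervals of $I$, and that $\hat f\circ g=Mf$ for a constant matrix $M$. Then $f$ and $\hat f$ are the same dictionary, and $g$ is the identity.*

**Proof** Put $k=r+7$. If the conclusion fails, there are distinct points $t_1,\dots,t_k$ and distinct points $\hat t_i=g(t_i)$ with

$$
\hat f(\hat t_i)=Mf(t_i),\qquad i\in[k]. \tag{11}
$$

If $f$ and $\hat f$ are the same dictionary, choose the $t_i$ in an interval disjoint from its image, so that all $2k$ points are distinct.

Since $2k\le n$, we can vary the values $\hat f(\hat t_i)$ freely while keeping the values $f(t_i)$ fixed. The $kr$ equations (11) therefore define a manifold in the variables $(D_1,D_2,M,t_i,\hat t_i)$. Its dimension is
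$$2nr+r^2+2k-kr=2nr-(5r-14)<2nr.$$
Its projection to the space of pairs $(D_1,D_2)$ is a null set. □

**Proof of Theorem 2** Condition (3) holds for $s=r$, because
$$(r-2)(n-2r)\ge(r-2)(4r+25+q)\ge4r^2+17r-50+q>4r^2+q.$$
For almost all $D_3$, the linear map $\mathcal L\mapsto(C_{k,j})_{j\in[m]}$ is onto for each $k$. By Fubini's theorem, almost all parameters therefore satisfy the conclusion of Theorem 1 for every $X_k$, as well as that of Lemma 9. We may also assume that $D_1,D_2$ have full column rank and that every $C_{k,1}$ is invertible. The components of $a$, and those of $b$, are then independent on every interval.

On $G_k$ we have $X_k\circ\sigma_k=X_k'$. Theorem 1 gives (i).

Take a box $J\times J'\subset G_k$. One coordinate of $\sigma_k$ is a function $g(u)$. Let $f\in\{a,b\}$ be the dictionary of that coordinate. Since $C_{k,1}$ is invertible, the sections of $X_k\circ\sigma_k$ in the variable $u$ span the same $r$-dimensional space as the components of $f\circ g$. These sections lie in the span of the $r$ components of $c$. Hence

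$$
c=M\,(f\circ g)\quad\text{on } J \tag{12}
$$

for an invertible matrix $M$.

If two such intervals $J$ overlap, for the same or different $k$, Lemma 9 shows that they have the same $f$ and the same $g$ on the overlap. They then have the same $M$. The same argument applies to $d$ and the other coordinate $h(v)$. So at every point of $G_k$, the value of $\sigma_k$ is determined by $c$ and $d$ alone. This proves (ii).

Under the hypothesis of (iii), the intervals $J$ cover one side of $B$, and the intervals $J'$ cover the other. Thus $f$ and $M$ in (12) are constant along the side, and the local functions $g$ glue to a smooth function with nonzero derivative. The same holds for $h$. These functions define a separable warp $\sigma$ on $B$ that agrees with $\sigma_k$ on each $G_k$.

Up to exchanging the axes, we have $c=M(a\circ g)$ and $d=M'(b\circ h)$ throughout $B$. Comparing coefficients on a box in $G_k$ gives $M^TC'_{k,j}M'=C_{k,j}$. Therefore $X'_k=X_k\circ\sigma$ on all of $B$. □
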